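\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Szarek's inequality under $k$-wise independence]{On Szarek's inequality for $k$-wise independent Rademacher random variables: the threshold is $k=16$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Szarek's inequality $\EE|\sum a_i\eps_i|\geq 2^{-1/2}\|a\|_2$ holds for all $16$-wise independent Rademacher random variables, and we construct $15$-wise independent ones for which it fails. We also find the best dimension-free constant in this inequality for every $k\geq2$. It takes five values: $0$, $1/\sqrt3$, approximately $0.6664$, approximately $0.7041$, and $1/\sqrt2$. More generally, we determine the best constant in the lower $L_p$ Khintchine inequality for all $0<p<2$ when $k\leq19$, and for all $k$ when $0<p\leq4/3$. In these ranges it is given by Haagerup's formula, with the Gaussian law replaced by a Gauss--Hermite quadrature rule. We characterize equality in Szarek's inequality for $k\geq16$.

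\medskip
\noindent 2020 Classification: 60E15, 46B09

\noindent Keywords: Khintchine inequality, Szarek's inequality, $k$-wise independence, Gauss--Hermite quadrature.
\end{abstract}

\maketitle

\section{Introduction}

Khintchine's inequality compares the moments of a weighted sum of random signs. Let $\bar\eps_1,\dots,\bar\eps_N$ be independent Rademacher random variables, that is, uniform on $\{-1,1\}$, and write $\|X\|_p=(\EE|X|^p)^{1/p}$. For each $p>0$ there are positive constants such that, for all $N$ and all $a\in\R^N$,
\begin{equation}\label{khintchine}
B(p)\|a\|_2\leq\Big\|\sum_{i=1}^Na_i\bar\eps_i\Big\|_p\leq C(p)\|a\|_2.
\end{equation}
We take $B(p)$ and $C(p)$ to be optimal. Our main subject is the lower inequality. Szarek \cite{Sz} proved Littlewood's conjecture that $B(1)=1/\sqrt2$; see also \cite{LO,TT}. Haagerup \cite{H} then showed that
\begin{equation}\label{haagerup}
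B(p)=\min\{2^{1/2-1/p},\|G\|_p\},\qquad 0<p<2,
\end{equation}
where $G$ is a standard Gaussian variable. The first term comes from $a=(1,1)$, and it is the smaller one for $p<p_0\approx1.847$. We ask how much independence these sharp constants require.

\begin{definition}
Let $k\geq2$. A vector $\eps=(\eps_1,\dots,\eps_N)$ of Rademacher random variables is a \emph{$k$-wise independent Rademacher vector} if every family of at most $k$ of its coordinates is independent.
\end{definition}

Pass and Spektor \cite{PS} studied the best constant $C(N,p,k)$ in the upper inequality for such vectors. They proved that $C(N,p,k)\leq C(k)^{k/p}N^{1/2-k/(2p)}$ for even $k\leq p$, with equality when $k=2$ and $N$ is even. The exponent of $N$ is correct for every even $k$, because all the signs can agree with probability of order $N^{-k/2}$ \cite{ABI,PYY}. Pass and Spektor also observed that the classical constant survives unchanged when $p$ is an even integer and $k\geq p$. The reason is that $|x|^p$ is then a polynomial of degree at most $k$.

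No such reason is available for $p<2$. Define
\[
B(p,k)=\inf\Big\|\sum_{i=1}^Na_i\eps_i\Big\|_p,
\]
where the infimum is over all $N$, all unit vectors $a\in\R^N$ and all $k$-wise independent Rademacher vectors $\eps$. This quantity is nondecreasing in $k$, and $B(p,k)\leq B(p)\leq 2^{1/2-1/p}$. We consider two questions.
\begin{enumerate}
\item[1.] Is $B(1,k)=1/\sqrt2$ for some finite $k$? If so, what is the least such $k$?
\item[2.] What is the value of $B(p,k)$ for smaller $k$?
\end{enumerate}

The standard estimate is $B(1,4)\geq1/\sqrt3$, which follows from H\"older's inequality and is the basis of Berger's fourth moment method \cite{Be}. At the other end, Diakonikolas, Gopalan, Jaiswal, Servedio and Viola \cite{DGJSV} showed that the distribution function of $\sum a_i\eps_i$ is uniformly close to that of $\sum a_i\bar\eps_i$ when $k$ is large. This gives $B(1,k)\to1/\sqrt2$, but it leaves an error for each finite $k$.

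Let $Z_n$ be a random variable whose law is the $n$-point Gauss--Hermite quadrature rule for $G$. We first construct $(4m+3)$-wise independent vectors whose normalized sums converge to $Z_{2m+1}$. This bounds $B(p,k)$ from above for every $k$. We then prove the matching lower bound for $k\leq19$ (Theorem \ref{main}):
\begin{equation}\label{formula}
B(p,k)=\min\big\{2^{1/2-1/p},\ \|Z_{2\lfloor k/4\rfloor+1}\|_p\big\},\qquad 0<p<2.
\end{equation}
For $p\leq4/3$ the formula extends to every $k$. In particular, the answer to the first question is $16$:
\begin{equation}\label{table}
\begin{array}{c|ccccc}
k&2,3&4,\dots,7&8,\dots,11&12,\dots,15&\geq16\\ \hline
B(1,k)&0&1/\sqrt3&\approx0.6664&\approx0.7041&1/\sqrt2\approx0.7071
\end{array}
\end{equation}
For $k\geq16$ we show that the equality cases in Szarek's inequality are the classical ones. The method has two further consequences. The bound $\PP(\sum a_i\eps_i=0)\leq1/2$, for $a\neq0$, holds for all $k$-wise independent vectors exactly when $k\geq12$. Also, $\sup_NC(N,p,k)=\|Z_{2\lfloor k/4\rfloor+1}\|_p$ for $2<p<4$ and $4\leq k\leq19$.

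The extremal role of quadrature rules in moment problems goes back to Chebyshev, Markov and Stieltjes \cite{Ak}. It was applied to unweighted sums of $k$-wise independent bits by Benjamini, Gurel-Gurevich and Peled \cite{BGP} and by Peled, Yadin and Yehudayoff \cite{PYY}. The difficulty here is the minimization over $a$, since two very different configurations compete: two equal coefficients, and very many small ones. We test the sum against elementary symmetric polynomials in the variables $a_i\eps_i$. The resulting expectations are affine in each $a_i^2$, which reduces the main estimate to equal coefficients. The theorems of Szarek and Haagerup are not used in the proof.

\section{A general estimate on $B(p,k)$}

We recall some standard facts about Gaussian quadrature \cite{Ak,GW}. The Hermite polynomials are defined by $H_0=1$, $H_1=x$ and $xH_j=H_{j+1}+jH_{j-1}$. They are orthogonal for the law of $G$. The variable $Z_n$ takes each of the $n$ zeros $x$ of $H_n$ with probability $(n-1)!/(nH_{n-1}(x)^2)$, and
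\[
\EE Z_n^j=\EE G^j,\qquad 0\leq j\leq2n-1.
\]
Let $J_n$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. The law of $Z_n$ is the spectral measure of $J_n$ at the first basis vector.

\begin{proposition}\label{construction}
Let $m\geq0$ and $n=2m+1$. There is a sequence of exchangeable, $(4m+3)$-wise independent Rademacher vectors, of lengths $N\to\infty$, whose normalized sums $S_N=N^{-1/2}\sum_{i=1}^N\eps_i$ converge in law to $Z_n$ and satisfy $\PP(S_N=0)\to\PP(Z_n=0)$. Consequently, for all $k\geq2$ and $0<p<2$,
\[
B(p,k)\leq\min\big\{2^{1/2-1/p},\ \|Z_{2\lfloor k/4\rfloor+1}\|_p\big\}.
\]
\end{proposition}

\begin{proof}
Put $\ell=4m+3=2n+1$. We first perturb the law of $Z_n$ so that it has Gaussian moments up to order $\ell$. For $L>1$, let $\nu_L$ be the spectral measure, at the first basis vector, of the matrix obtained from $J_{n+2}$ by replacing both entries $\sqrt{n+1}$ with $L$. The $j$-th moment of $\nu_L$ is a sum over closed walks of length $j$ starting at the first vertex of a path with $n+2$ vertices. Such a walk uses the last edge only if $j\geq2n+2$. The moments of order at most $\ell$ therefore do not depend on $L$, and the choice $L=\sqrt{n+1}$ shows that they are Gaussian.

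For nonreal $z$,
\[
\int\frac{d\nu_L(x)}{z-x}=\cfrac{1}{z-\cfrac{1}{z-\cdots-\cfrac{n}{z-L^2/z}}}\,.
\]
As $L\to\infty$, the term $n/(z-L^2/z)$ tends to $0$, leaving the continued fraction of $J_n$. Thus $\nu_L$ converges weakly to the law of $Z_n$. Moreover, if $(u_1,\dots,u_n)$ spans the kernel of $J_n$, then $(u_1,\dots,u_n,0,-\sqrt n\,u_n/L)$ spans the kernel of the larger matrix. Hence $\nu_L(\{0\})\to\PP(Z_n=0)$. The measures
\[
\nu_L'=(1-L^{-1})\nu_L+L^{-1}\,\mathrm{law}(Z_{\ell+1})
\]
have all these properties as well, and have at least $\ell+1$ atoms.

Fix $L$ and let $N$ be large and even. Move each atom of $\nu'_L$ to a nearest point of $\{(2i-N)/\sqrt N:0\leq i\leq N\}$; an atom at $0$ does not move. Select $\ell+1$ of the atoms, independently of $N$. Adjust their masses so that the moments of orders $0,\dots,\ell$ equal those of $N^{-1/2}\sum\bar\eps_i$. This is a Vandermonde system. As $N\to\infty$ it converges to a nonsingular system whose solution is the vector of original masses. The new masses therefore converge to the old ones, and they are positive for large $N$.

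Choose $S_N$ with the resulting law, and then choose $\eps$ uniformly among the sign vectors with sum $\sqrt N S_N$, as in \cite{BGP,PYY}. On $\{-1,1\}^N$, the $j$-th elementary symmetric polynomial is a polynomial of degree $j$ in the sum of the coordinates. For $1\leq j\leq\ell$ its expectation is therefore $0$, as in the independent case. By exchangeability, every product of $j$ distinct coordinates has mean $0$. So $\eps$ is $\ell$-wise independent.

Letting $L\to\infty$, with $N$ sufficiently large in terms of $L$, gives the required sequence. Since $\EE S_N^2=1$, we have $\|S_N\|_p\to\|Z_n\|_p$ for $p<2$. Taking $m=\lfloor k/4\rfloor$ gives the last assertion.
\end{proof}

\section{A comparison inequality for $k=4,8,12,16$}

From now on $a$ is a unit vector, and
\[
S=\sum_{i=1}^Na_i\eps_i,\qquad b_i=a_i^2,\qquad q=\sum_{i=1}^Nb_i^2.
\]
All our lower bounds come from the following proposition.

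\begin{proposition}\label{comparison}
Let $m\in\{1,2,3,4\}$, let $\eps$ be $4m$-wise independent, and put $Z=Z_{2m+1}$. There is a number $\mu\in[0,1]$, depending only on $a$ and $m$, such that $\mu\geq1-2q$ and
\begin{equation}\label{mixture}
\EE\frac{S^2}{S^2+s}\geq\frac{1-\mu}{s+2}+\mu\,\EE\frac{Z^2}{Z^2+s}\qquad\text{for all }s>0.
\end{equation}
\end{proposition}

Note that $1/(s+2)=\EE[Y^2/(Y^2+s)]$ for $Y=(\bar\eps_1+\bar\eps_2)/\sqrt2$. Thus \eqref{mixture} compares $S$ with a mixture of $Y$ and $Z$, and the same mixture works for every $s$.

We need four lemmas. Fix $s>0$. For odd $j\leq2m-1$, define by downward recursion
\[
K_j=s+2j+1-\kappa_j,\qquad \kappa_{2m-1}=0,\qquad \kappa_j=\frac{(j+1)(j+2)}{K_{j+2}}\quad(j<2m-1).
\]
By induction $K_j\geq s+j$, so these numbers are well defined.

\begin{lemma}\label{fraction}
We have $\EE[Z^2/(Z^2+s)]=1/K_1$.
\end{lemma}

\begin{proof}
Let $P=c_1H_1+c_3H_3+\dots+c_{2m-1}H_{2m-1}$, where $c_1=1$ and $c_{j}=-c_{j-2}/K_j$. We have
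\[
x^2H_j=H_{j+2}+(2j+1)H_j+j(j-1)H_{j-2}.
\]
In $(x^2+s)P$, the coefficient of $H_1$ is therefore $K_1$, and that of $H_j$ is $c_{j-2}+K_jc_j=0$ for odd $j$ with $3\leq j\leq2m-1$. Since $H_{2m+1}(Z)=0$, we get $(Z^2+s)P(Z)=K_1Z$. Hence $K_1\EE[Z^2/(Z^2+s)]=\EE[ZP(Z)]=\EE[GP(G)]=1$.
\end{proof}

We shall imitate $P$, replacing the Hermite polynomials by multilinear ones. Let $\sigma_j$ be the $j$-th elementary symmetric polynomial in $N$ variables, with $\sigma_j=0$ for $j>N$. Put
\[
h_j=j!\,\sigma_j(a_1\eps_1,\dots,a_N\eps_N),\qquad \pi_j=j!\,\sigma_j(b_1,\dots,b_N),\qquad d_j=\frac{\pi_j-\pi_{j+1}}{j}.
\]
Thus $h_1=S$, $\pi_1=1$ and $\pi_2=1-q$. We write
\[
\langle f,g\rangle=\EE[(S^2+s)fg].
\]

\begin{lemma}\label{gram}
Let $i<j\leq2m-1$ be odd. Then $\EE[h_ih_j]=0$, and $\langle h_i,h_j\rangle$ equals $j!\,\pi_j$ if $j=i+2$ and $0$ otherwise. For every odd $j\leq 2m-1$,
\[
\langle h_j,h_j\rangle=j!\,\big((s+1)\pi_j+2j\pi_{j+1}\big).
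\]
\end{lemma}

\begin{proof}
All the polynomials involved have degree at most $4m$ in $\eps$, so we may compute as if the signs were independent. Then $\EE[h_ih_j]=0$ and $\EE h_j^2=j!\,\pi_j$. Since $S^2=1+h_2$, it remains to find $\EE[h_2h_ih_j]$ for $i\leq j$.

The terms of this product are indexed by sets $T,I,J$ of sizes $2,i,j$. A term has mean $2\,i!\,j!\prod_{l\in I\cup J}b_l$ if $T=I\triangle J$, and mean $0$ otherwise. If $i=j$, each set of size $j+1$ arises as $I\cup J$ in $j(j+1)$ ways, which gives $2j\cdot j!\,\pi_{j+1}$. If $j=i+2$, then $I\subset J$ and each $J$ arises in $\binom j2$ ways, which gives $j!\,\pi_j$. If $j>i+2$, no term contributes.
\end{proof}

Define $g_{2m-1}=h_{2m-1}$, and $g_j=h_j-g_{j+2}/K_{j+2}$ for smaller odd $j$. The next lemma is where the restriction $m\leq4$ enters.

\begin{lemma}\label{tail}
If $m\in\{2,3,4\}$, then $9/2\leq K_3\leq s+7$ and
\[
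\langle g_3,g_3\rangle\leq6\,(K_3\pi_3-7d_3).
\]
\end{lemma}

\begin{proof}
If $m=4$ then $\kappa_5=42/(s+15)\leq3$, and if $m=3$ then $\kappa_5=0$. In both cases $K_5\geq8$, so $\kappa_3\leq5/2$. If $m=2$ then $\kappa_3=0$. This proves the bounds on $K_3$.

Put $\Delta_j=K_j\pi_j-\langle g_j,g_j\rangle/j!$. We must show that $\Delta_3\geq7d_3$. By Lemma \ref{gram}, $\Delta_j=2j^2d_j$ for $j=2m-1$. For smaller odd $j$, the same lemma gives
\[
\frac{\langle g_j,g_j\rangle}{j!}=(s+1)\pi_j+2j\pi_{j+1}-2\kappa_j\pi_{j+2}+\frac{\kappa_j}{K_{j+2}}\big(K_{j+2}\pi_{j+2}-\Delta_{j+2}\big),
\]
that is,
\begin{equation}\label{recursion}
\Delta_j=2j^2d_j-\kappa_j\big(jd_j+(j+1)d_{j+1}\big)+\frac{\kappa_j^2}{(j+1)(j+2)}\Delta_{j+2}.
\end{equation}
In particular, $\Delta_3-7d_3$ is a linear combination of the $\pi_j$, with coefficients depending only on $s$ and $m$. It is symmetric in $b$ and affine in each $b_i$.

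On the simplex $\{b_i\geq0,\ \sum b_i=1\}$, such a function attains its minimum at a point whose nonzero coordinates are equal. We recall the classical argument (compare \cite{Ho}). Take a minimizer with as few nonzero coordinates as possible, and suppose that $b_1\neq b_2$ are both positive. With $b_1+b_2$ and the other coordinates fixed, the function is a constant plus $\beta b_1b_2$. If $\beta<0$, making $b_1$ and $b_2$ equal decreases it. If $\beta\geq0$, replacing them by $b_1+b_2$ and $0$ gives a minimizer with fewer nonzero coordinates. Both cases are contradictions.

We may therefore assume that the nonzero $b_i$ all equal some $v$. Then $\pi_{j+1}=(1-jv)\pi_j$ and $d_j=v\pi_j\geq0$ for all $j$. With $x=j+\frac12-j(j+1)v$, this gives
\[
jd_j+(j+1)d_{j+1}=\big(j+\tfrac12+x\big)d_j,\qquad d_{j+2}=\frac{x^2-\frac14}{j(j+1)}\,d_j.
\]
Suppose that $\Delta_{j+2}\geq Ad_{j+2}$ with $A>0$, and put $\alpha=A/(j(j+1)^2(j+2))$. By \eqref{recursion}, and then by minimizing over $\kappa_jx$,
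\begin{align}
\Delta_j&\geq\Big(2j^2-\big(j+\tfrac12\big)\kappa_j-\kappa_jx+\alpha\kappa_j^2\big(x^2-\tfrac14\big)\Big)d_j\notag\\
&\geq\Big(2j^2-\big(j+\tfrac12\big)\kappa_j-\frac1{4\alpha}-\frac{\alpha\kappa_j^2}4\Big)d_j.\label{step}
\end{align}

If $m=2$, then $\Delta_3=18d_3$ and we are done. If $m=3$, then $\Delta_5=50d_5\geq30d_5$. If $m=4$, then $\Delta_7=98d_7$, and \eqref{step} with $j=5$, $\alpha=7/90$ and $\kappa_5\leq3$ gives
\[
\Delta_5\geq\Big(50-\frac{33}2-\frac{45}{14}-\frac7{40}\Big)d_5\geq30d_5.
\]
In the last two cases we apply \eqref{step} with $j=3$, $A=30$, $\alpha=1/8$ and $\kappa_3\leq5/2$:
\[
\Delta_3\geq\Big(18-\frac{35}4-2-\frac{25}{128}\Big)d_3\geq7d_3.\qedhere
\]
\end{proof}

The last lemma concerns only the coefficients.

\begin{lemma}\label{coefficients}
Suppose that $t:=1-2q>0$. Then $\pi_3>0$, and
\[
\frac{qt}2\leq d_3\leq\min\Big\{q,\frac{\pi_3}3\Big\},\qquad \frac{\pi_3^2}{\pi_3-d_3}\geq t.
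\]
\end{lemma}

\begin{proof}
Since $q<1/2$, at least three of the $b_i$ are positive, so $\pi_3>0$. Since $\pi_4\geq0$, we have $d_3\leq\pi_3/3$. Newton's identities give
\[
\pi_3=1-3q+2\sum b_i^3,\qquad \pi_4=1-6q+3q^2+8\sum b_i^3-6\sum b_i^4.
\]
With $y=q^{-1}\sum b_i^2(1-2b_i)$, it follows that
\[
\pi_3=t-qy,\qquad d_3=\frac{qt}2+\frac12\sum b_i^2(1-2b_i)^2.
\]
This shows that $qt/2\leq d_3\leq q$. By the Cauchy--Schwarz inequality it also gives $d_3\geq\frac q2(t+y^2)$. As $2q+t=1$,
\[
\pi_3^2-t(\pi_3-d_3)\geq-qy(t-qy)+\frac{qt}2(t+y^2)=\frac q2(t-y)^2\geq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{comparison}]
Let $R(s)$ denote the left side of \eqref{mixture}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{test}
1/R(s)\leq\langle g,g\rangle\qquad\text{whenever }\EE[Sg]=1.
\end{equation}
The choice $g=h_1$ gives $1/R(s)\leq s+3-2q$. If $q\geq1/2$, we may thus take $\mu=0$. If $m=1$, then $K_1=s+3$ and we may take $\mu=1$, by Lemma \ref{fraction}.

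Suppose now that $m\geq2$ and $t=1-2q>0$. Write $K=K_3$, so that
\begin{equation}\label{Kone}
K_1=(s+2)+\Big(1-\frac6K\Big).
\end{equation}
Put $\tau=\pi_3/(\pi_3-d_3)$ and $w=\tau^2d_3$. These numbers do not depend on $s$. By Lemma \ref{coefficients}, $1\leq\tau\leq3/2$ and
\begin{equation}\label{wbounds}
\frac{qt}2\leq w\leq\frac{9q}4.
\end{equation}
Take $g=h_1-\tau g_3/K$. Lemma \ref{gram} shows that $\EE[Sg]=1$, and Lemmas \ref{gram}--\ref{coefficients} give
\begin{align*}
\langle g,g\rangle&\leq s+2+t-\frac{12\tau\pi_3}K+\frac{6\tau^2}{K^2}\big(K(\pi_3-d_3)+(K-7)d_3\big)\\
&=s+2+t-\frac6K\,\frac{\pi_3^2}{\pi_3-d_3}+\frac{6(K-7)}{K^2}\,w\\
&\leq s+2+t\Big(1-\frac6K\Big)+\frac{6(K-7)}{K^2}\,w.
\end{align*}
For every $c\in[1/2,2]$ we have
\[
\frac{6(K-7)}{K^2}\leq c\Big(1-\frac6K\Big).
\]
Indeed, this says that $cK^2-6(1+c)K+42\geq0$. The discriminant $36(1+c)^2-168c$ is negative, because $(1+c)^2\leq9c/2$ on this interval. Together with \eqref{test} and \eqref{Kone}, this yields
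\begin{equation}\label{window}
\frac1{R(s)}\leq(1-\theta)(s+2)+\theta K_1\qquad\text{for all }\theta\in\Big[t+\frac w2,\ t+2w\Big].
\end{equation}

It remains to turn these bounds on $1/R(s)$ into a single mixture bound on $R(s)$. Let $r=K_1/(s+2)$. From \eqref{Kone} and $9/2\leq K\leq s+7$,
\[
\frac56\leq r\leq1+\frac{s+1}{(s+2)(s+7)}\leq\frac{10}9.
\]
Put $\theta_0=t+w/2$. By \eqref{wbounds}, $0<\theta_0\leq1-7q/8<1$. Define $\mu\in(0,1)$, independently of $s$, and then $\theta=\theta(s)\in(0,1)$, by
\[
\frac{\mu}{1-\mu}=\frac{10}9\,\frac{\theta_0}{1-\theta_0},\qquad \frac\theta{1-\theta}=\frac1r\,\frac{\mu}{1-\mu}.
\]
Then $\mu\geq\theta_0\geq t$, and the definition of $\theta$ gives
\begin{equation}\label{harmonic}
(1-\theta)(s+2)+\theta K_1=\Big(\frac{1-\mu}{s+2}+\frac\mu{K_1}\Big)^{-1}.
\end{equation}
The ratio of $\theta/(1-\theta)$ to $\theta_0/(1-\theta_0)$ is $10/(9r)$, which lies in $[1,4/3]$. Therefore
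\[
\theta_0\leq\theta\leq\frac{4\theta_0}{3+\theta_0}\leq\theta_0+\frac{\theta_0(1-\theta_0)}3.
\]
By \eqref{wbounds} and $q<1/2$, we have $\theta_0(1-\theta_0)\leq2q(t+w/2)\leq9w/2$. So $\theta\leq\theta_0+3w/2=t+2w$, and \eqref{window} applies to this $\theta$. Now \eqref{harmonic} and Lemma \ref{fraction} give \eqref{mixture}.
\end{proof}

\section{Up to $19$-wise independence: the precise value of $B(p,k)$}

We can now answer both questions from the introduction.

\begin{theorem}\label{main}
Let $2\leq k\leq19$, $n=2\lfloor k/4\rfloor+1$ and $0<p<2$. Then
\[
B(p,k)=\min\{2^{1/2-1/p},\|Z_n\|_p\}.
\]
Moreover, there are numbers $p_7\in(0,1)$ and $p_9\in(4/3,3/2)$ such that the following hold for all $k\geq2$.
\begin{enumerate}
\item[(a)] For $0<p\leq p_7$, we have $B(p,k)=2^{1/2-1/p}$ if and only if $k\geq12$.
\item[(b)] For $p_7<p\leq p_9$, we have $B(p,k)=2^{1/2-1/p}$ if and only if $k\geq16$.
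\end{enumerate}
Consequently, \eqref{formula} holds for every $k\geq 2$ when $p\leq p_9$, and $B(1,k)$ is given by \eqref{table}.
\end{theorem}

Numerically, $p_7\approx0.92$ and $p_9\approx1.36$.

\begin{proof}
Proposition \ref{construction} gives the upper bound. It settles the cases $k=2,3$, since $Z_1=0$. For $4\leq k\leq19$ we apply Proposition \ref{comparison} with $m=\lfloor k/4\rfloor$. We have
\begin{equation}\label{integral}
|x|^p=\frac{\sin(\pi p/2)}\pi\int_0^\infty\frac{x^2}{x^2+s}\,s^{p/2-1}\,ds,\qquad0<p<2.
\end{equation}
Since $\mu$ does not depend on $s$, integrating \eqref{mixture} gives
\begin{equation}\label{moments}
\EE|S|^p\geq(1-\mu)\,2^{p/2-1}+\mu\,\EE|Z_n|^p.
\end{equation}
This proves the formula for $B(p,k)$.

It remains to see which term of the minimum is smaller. The laws of the $Z_n$ are symmetric. The table lists the positive zeros of $H_n$, with their masses below them; decimals are rounded.
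\[
\begin{array}{c|c|llll|c}
n&\PP(Z_n=0)&\multicolumn{4}{c|}{\text{positive atoms and their masses}}&\EE|Z_n|\\ \hline
3&2/3&\sqrt3&&&&1/\sqrt3\\
&&1/6&&&&\\ \hline
5&8/15&1.35563&2.85697&&&0.6664\\
&&0.222076&0.011257&&&\\ \hline
7&16/35&1.15441&2.36676&3.75044&&0.7041\\
&&0.240123&0.030757&0.000548&&\\ \hline
9&128/315&1.02326&2.07685&3.20543&4.51275&0.7250\\
&&0.244098&0.049916&0.002789&0.000022&
\end{array}
\]
Let $F_n(p)=2^{1-p/2}\EE|Z_n|^p$. For $4\leq k\leq19$, we have $B(p,k)=2^{1/2-1/p}$ exactly when $F_n(p)\geq1$. Each $F_n$ is a nonconstant positive combination of exponentials, so it is strictly convex. Also $F_n(2)=1$ and $F_n(0+)=2\,\PP(Z_n\neq0)$.

For $n=3,5$ we have $F_n(0+)<1$, so $F_n<1$ on $(0,2)$. For $n=7,9$ we have $F_n(0+)>1$, while the table gives
\[
F_7(1)\approx0.996,\qquad F_9(1)\approx1.025,\qquad F_9(4/3)\approx1.001,\qquad F_9(3/2)\approx0.995.
\]
For these two values of $n$ there is thus a unique $p_n\in(0,2)$ with $F_n>1$ on $(0,p_n)$ and $F_n<1$ on $(p_n,2)$. It satisfies $p_7<1$ and $4/3<p_9<3/2$, respectively.

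This proves (a) and (b) for $k\leq19$. They follow for larger $k$ because $B(p,k)$ is nondecreasing in $k$ and at most $2^{1/2-1/p}$. Finally, for $k\geq20$ and $p\leq p_9$, the equality $B(p,k)=2^{1/2-1/p}$ and Proposition \ref{construction} together give \eqref{formula}.
\end{proof}

We next describe the cases of equality in Szarek's inequality. For independent signs, stability estimates were proved by De, Diakonikolas and Servedio \cite{DDS}, and with the best constant by Xie \cite{X}.

\begin{proposition}
Let $\eps$ be $16$-wise independent and $\|a\|_2=1$. Then
\[
\EE|S|\geq\frac1{\sqrt2}+\frac1{60}\Big|1-2\sum_{i=1}^Na_i^4\Big|.
\]
Moreover, $\EE|S|=1/\sqrt2$ if and only if $a$ has exactly two nonzero coordinates and they have the same absolute value.
\end{proposition}

\begin{proof}
If $q<1/2$, we use \eqref{moments} with $n=9$, together with $\mu\geq1-2q$ and $\EE|Z_9|-1/\sqrt2>1/60$. Suppose that $q\geq1/2$. Jensen's inequality for the probability measure $S^2\,d\PP$, followed by the tangent line bound for $x^{-1/2}$ at $x=2$, gives
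\[
\EE|S|\geq(\EE S^4)^{-1/2}=(3-2q)^{-1/2}\geq\frac1{\sqrt2}+\frac{2q-1}{4\sqrt2}.
\]
This proves the first assertion.

If $\EE|S|=1/\sqrt2$, then $q=1/2$ and Jensen's inequality is an equality. Hence $S^2\in\{0,2\}$ almost surely, and $\EE S^6=4$. On the other hand, $\EE S^6=15-30q+16\sum b_i^3$, as for independent signs. So $\sum b_i^3=1/4$ and $\sum b_i(b_i-\frac12)^2=0$, which means that every nonzero $b_i$ equals $1/2$. The converse is immediate.
\end{proof}

Proposition \ref{comparison} also determines the largest possible atom at zero, and the supremum over $N$ of the constant of \cite{PS} in a range of exponents above $2$.

\begin{corollary}
\begin{enumerate}
\item[(a)] The supremum of $\PP(S=0)$, over all $N$, all unit vectors $a$ and all $k$-wise independent Rademacher vectors, equals $1$ for $k=2,3$. It equals $2/3$ for $4\leq k\leq7$, $8/15$ for $8\leq k\leq11$, and $1/2$ for $k\geq12$.
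\item[(b)] If $2<p<4$ and $4\leq k\leq19$, then $\sup_NC(N,p,k)=\|Z_{2\lfloor k/4\rfloor+1}\|_p$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $k\geq4$, let $s\to0$ in \eqref{mixture}, with $m=\min\{\lfloor k/4\rfloor,3\}$. This gives $\PP(S=0)\leq\max\{1/2,\PP(Z_{2m+1}=0)\}$. The matching examples come from Proposition \ref{construction} when $k\leq11$, and from $a=(1,1)/\sqrt2$ when $k\geq12$.

(b) Let $n=2\lfloor k/4\rfloor+1$. By \eqref{integral} with exponent $p-2$, the function $|x|^p$ is an integral of the functions $x^4/(x^2+s)$ against a positive measure. If $\EE X^2=1$, then
\[
\EE\frac{X^4}{X^2+s}=1-s\,\EE\frac{X^2}{X^2+s}.
\]
Hence \eqref{mixture} gives \eqref{moments} with the inequality reversed. The convex function $F_n$ equals $1$ at $2$ and is less than $1$ somewhere in $(0,2)$, so $F_n(p)>1$. It follows that $\EE|S|^p\leq\EE|Z_n|^p$. The sums in Proposition \ref{construction} have fourth moments at most $3$, so their $p$-th absolute moments converge to $\EE|Z_n|^p$.
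\end{proof}

\begin{remark}
For $0<p<2$, the same constants $B(p,k)$ are valid for coefficients $v_i$ in a Euclidean space. Suppose that $\sum\|v_i\|^2=1$, and let $\Gamma$ be a standard Gaussian vector independent of $\eps$. By the scalar inequality and the concavity of $x^{p/2}$,
\[
\EE|G|^p\;\EE\Big\|\sum\eps_iv_i\Big\|^p\geq B(p,k)^p\,\EE\Big(\sum(v_i\cdot\Gamma)^2\Big)^{p/2}\geq B(p,k)^p\,\EE|G|^p.
\]
\end{remark}

\begin{remark}
There are explicit $16$-wise independent Rademacher vectors of length $N$ that are uniform on $M=O(N^8)$ points \cite{ABI}. By Theorem \ref{main}, the corresponding $M\times N$ sign matrix embeds $\ell_2^N$ into $\ell_1^M$ with distortion exactly $\sqrt2$. This is the distortion obtained from all $2^N$ sign vectors. The known construction from $4$-wise independence guarantees distortion at most $\sqrt3$, with $O(N^2)$ rows \cite{Be,LLR}.
\end{remark}

\begin{remark}
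For $p_0\leq p<2$, no finite $k$ recovers Haagerup's constant. Indeed, the proof of Lemma \ref{fraction} is valid for every $m\geq1$, and the recursion shows that $K_1$ strictly decreases as $m$ grows. Since $Z_n\to G$ in law by the method of moments, \eqref{integral} shows that $\|Z_{2m+1}\|_p$ increases strictly to $\|G\|_p$. Proposition \ref{construction} and \eqref{haagerup} then give $B(p,k)<B(p)$ for every $k$.

When $k\geq20$ and $p_9<p<2$, we have proved the upper bound in \eqref{formula}, but not the matching lower bound.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ak}
N.~I.~Akhiezer, {\it The Classical Moment Problem and Some Related Questions in Analysis}, Oliver and Boyd, Edinburgh, 1965.

\bibitem{ABI}
N.~Alon, L.~Babai, A.~Itai, {\it A fast and simple randomized parallel algorithm for the maximal independent set problem}, J. Algorithms {\bf 7} (1986), 567--583.

\bibitem{BGP}
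I.~Benjamini, O.~Gurel-Gurevich, R.~Peled, {\it On $k$-wise independent distributions and Boolean functions}, arXiv:1201.3261.

\bibitem{Be}
B.~Berger, {\it The fourth moment method}, SIAM J. Comput. {\bf 26} (1997), 1188--1207.

\bibitem{DDS}
A.~De, I.~Diakonikolas, R.~A.~Servedio, {\it A robust Khintchine inequality, and algorithms for computing optimal constants in Fourier analysis and high-dimensional geometry}, arXiv:1207.2229.

\bibitem{DGJSV}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A.~Servedio, E.~Viola, {\it Bounded independence fools halfspaces}, SIAM J. Comput. {\bf 39} (2010), 3441--3462.

\bibitem{GW}
G.~H.~Golub, J.~H.~Welsch, {\it Calculation of Gauss quadrature rules}, Math. Comp. {\bf 23} (1969), 221--230.

\bibitem{H}
U.~Haagerup, {\it The best constants in the Khintchine inequality}, Studia Math. {\bf 70} (1981), 231--283.

\bibitem{Ho}
W.~Hoeffding, {\it On the distribution of the number of successes in independent trials}, Ann. Math. Statist. {\bf 27} (1956), 713--721.

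\bibitem{LO}
R.~Lata{\l}a, K.~Oleszkiewicz, {\it On the best constant in the Khinchin--Kahane inequality}, Studia Math. {\bf 109} (1994), 101--104.

\bibitem{LLR}
N.~Linial, E.~London, Y.~Rabinovich, {\it The geometry of graphs and some of its algorithmic applications}, Combinatorica {\bf 15} (1995), 215--245.

\bibitem{PS}
B.~Pass, S.~Spektor, {\it On Khintchine type inequalities for $k$-wise independent Rademacher random variables}, arXiv:1708.08775.

\bibitem{PYY}
R.~Peled, A.~Yadin, A.~Yehudayoff, {\it The maximal probability that $k$-wise independent bits are all $1$}, arXiv:0801.0059.

\bibitem{Sz}
S.~J.~Szarek, {\it On the best constants in the Khinchin inequality}, Studia Math. {\bf 58} (1976), 197--208.

\bibitem{TT}
C.~Tang, T.~Tkocz, {\it Szarek and Ball made simple}, arXiv:2610.28384.

\bibitem{X}
X.~Xie, {\it Stability of Szarek's inequality with best constant}, arXiv:2610.07526.

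\end{thebibliography}
\end{document}
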